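\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Falsifiable scores as a substitute for money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent has arbitrary private tastes and a private vector of $d$ natural scores. He can move each score up or down at a known cost, and he can walk away at any time. We show that, when $d$ is large, random requests to falsify can take the place of monetary fees. If moving the scores by $z$ costs $\sum_i|z_i|^p$ with $p\geq1$, every decision rule that is implementable with nonnegative fees is implementable without money, once the decision is altered with probability $O(d^{-1/p})$. Incentive constraints hold exactly, and the bound does not depend on the tastes, the decisions or the number of types. The rate is sharp for $1\leq p\leq2$. Among the costs $\|z\|_r^p$ with $p,r\geq1$, the worst-case value of fees to a designer who cares only about decisions vanishes as $d$ grows if and only if $r=p$ or $r=1$. In approval problems with known gaming ability and a cost that is homogeneous of degree $p$, every approval rule with values in $[p/(d+p),1]$ is implementable without money. If the cost is also smooth and strictly convex, score-based mechanisms are, in the worst case, no better than a coin toss.

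\medskip
\noindent\textsc{Keywords:} Mechanism design without transfers, Falsification, Ordeals, Strategic classification.

\smallskip
\noindent\textsc{JEL classification:} C72; D82.
\end{abstract}

\section{Introduction}

\paragraph{Scores without prices}
Schools, housing agencies and transplant programs usually cannot charge for what they allocate. They rely instead on files with many entries, each of which an applicant can manipulate at some cost. How much does such a designer lose by having no prices?

\citet{PS24} provide the framework for this question. In their canonical mechanisms the agent reports his type, the designer requests a possibly random and possibly false score, and the agent complies or walks away. In the one-dimensional approval problems that they study, with linear and quadratic costs, they find optimal mechanisms that are \emph{score-based}: a fixed rule maps the submitted score to a decision. They also give a four-type example in which a random request helps. This leaves open what the canonical mechanisms can achieve in general, with many scores and with private information beyond the scores.

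For linear and quadratic costs, and for all additive power costs of degree at least one, we show that they achieve almost every decision rule that could be achieved by also charging fees. To collect a fee, the designer draws one entry of the file at random and asks the agent to move it away from the value he reported. The effort is the payment.

The difficulty is that the designer does not know where the agent starts. A liar may be asked to move toward his true score, which makes the request cheap. He also sees the request before he acts, so he can comply when it is cheap and leave when it is not. A large number of entries makes this option worth little. That alone is not enough, because optimal mechanisms have binding incentive constraints, and an arbitrarily small gain can change the agent's report. Our construction offsets the option exactly, for all tastes and all lies at once.

We set up the model in Section~\ref{sec:model}. In Section~\ref{sec:rep} we reduce the replication of a fee to conditions on the cost function alone. Section~\ref{sec:money} contains the main results. With cost $\sum_i|z_i|^p$, $p\geq 1$, any mechanism with nonnegative fees can be run without money, provided the agent receives his favorite decision with probability $O(d^{-1/p})$ (Theorem~\ref{thm:main}). This rate is optimal for $1\leq p\leq2$. High dimension does not suffice by itself. Among the costs $\|z\|_r^p$ with $p,r\geq1$, the worst-case value of fees vanishes exactly when $r=p$ or $r=1$ (Theorem~\ref{thm:sharp}). Thus squared Euclidean distance replaces money, and Euclidean distance does not. For linear and quadratic costs we deduce inequalities that characterize implementability up to the same error, with no lotteries over scores and no double deviations (Corollary~\ref{cor:char}).

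In Section~\ref{sec:approval} we turn to approval problems. With known gaming ability and a cost that is homogeneous of degree $p$, the designer can choose \emph{any} set of natural scores, approve it with certainty, and approve its complement with probability $p/(d+p)$ (Theorem~\ref{thm:universal}). If the cost is also smooth and strictly convex, score-based mechanisms have worst-case error $1/2$ in every dimension (Theorem~\ref{thm:score}). With private gaming ability and additive power costs, nearly perfect screening in high dimension only requires that the cost of imitating a qualified score exceed the \emph{range} of abilities, however high their level (Proposition~\ref{prop:ability}).

These results concern decisions. A replicated fee is burnt and raises no revenue. They also need falsification to be costly in both directions, and the score space to leave room for the requests. We work in $\R^d$; Remark~\ref{rem:bounded} treats bounded scores with linear costs.

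\subsection{Related literature}

\paragraph{Literature on costly falsification}
The class of mechanisms is that of \citet{PS24}, who build on \citet{My82}. Their college example already uses a random request to make one type bear a cost. The usefulness of inducing falsification is central to \citet{PS22}, and private gaming ability is modeled by \citet{FK19}. \citet{LQ23} give conditions on one-dimensional signals under which a designer who maximizes agents' welfare prefers deterministic requests. \citet{DS22} show that many costly messages about a type can make misrepresentation nearly harmless. Here an additional entry is an additional piece of private information, and it does not make any given lie more expensive.

\paragraph{Literature on substitutes for money}
\citet{HR08}, \citet{Co12} and \citet{CK13} study designers who have a money-burning instrument. We construct such an instrument from falsifiable scores. The idea that the variance of a lottery acts like burnt money under quadratic loss comes from stochastic delegation \citep{GHPS09,KM09}. There the designer carries out the random action, so the agent cannot refuse unfavorable draws. \citet{JS07} replace money by linking many decisions. We have one decision and many attributes. The inequalities in Corollary~\ref{cor:char} are of the kind used by \citet{Ro87} for quasilinear problems.

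\paragraph{Literature on evidence and strategic classification}
Random choice of the attribute to be examined appears in \citet{GR04} and \citet{CE19}, where the designer can verify that attribute. Our designer verifies nothing. In strategic classification \citep{HMPW16}, \citet{BG20} and \citet{GG25} study randomized classifiers, and \citet{QS25} study the design of two tests for two attributes. \citet{TR25} show that manipulation destroys the universality of rich families of classifiers. Theorem~\ref{thm:universal} shows that one round of communication restores it, up to an error that vanishes with the dimension. As in \citet{MMDH19}, qualified agents bear the cost of the added accuracy.

\section{Model}\label{sec:model}

The agent's type is $t=(\theta,s)\in T$, where $\theta$ is soft information and $s\in\R^d$ is his natural score. The set $T$ is arbitrary. The designer picks a decision from a finite set $X$ that contains a null decision $\varnothing$. Decision $x$ is worth $v(x,t)$ to the agent, with $v(\varnothing,t)=0$. We extend $v$ linearly to lotteries $q\in\Delta(X)$. Let $x^*(t)$ be a favorite decision of type $t$, and let $\bar v(t)=v(x^*(t),t)\geq0$.

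Submitting the score $a\in\R^d$ costs $\psi(a-s)$. The function $\psi$ is known, continuous, positive away from $0$, and homogeneous of degree $p>0$, meaning that $\psi(\lambda z)=\lambda^p\psi(z)$ for $\lambda\geq0$. The leading cases are the linear cost $\|z\|_1$ and the quadratic cost $\|z\|_2^2$.

\paragraph{Mechanisms}
An \emph{offer} $o=(a,q,m)$ consists of a requested score, a decision lottery and a fee $m\geq0$. Accepting it gives type $t$ the payoff
\[
u(o,t)=v(q,t)-\psi(a-s)-m,
\]
and refusing it gives $0$. The lottery $q$ is resolved after the score is submitted. A \emph{mechanism} assigns to each report $t$ a Borel distribution $\mu(t)$ over offers. The agent sees the realized offer before he responds. Incentive compatibility requires
\begin{equation}\tag{IC}\label{IC}
U(t'):=\E_{\mu(t')}\,u(o,t')\ \geq\ \E_{\mu(t)}\big[u(o,t')^+\big]\qquad\text{for all }t,t'\in T.
\end{equation}
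The positive part accounts for double deviations, in which the agent lies and then refuses some offers. For $t=t'$, condition \eqref{IC} is \emph{obedience}: almost every offer made to a truthful agent is acceptable.

An incentive compatible mechanism \emph{implements} the decision rule $Q(t)=\E_{\mu(t)}q$ with payoffs $U$. It is \emph{money-free} if $m=0$ always. Money-free mechanisms are the canonical mechanisms of \citet{PS24}. In their formulation the agent sees only $a$. This makes no difference, since averaging the offers that share a score preserves truthful payoffs and weakly lowers deviation payoffs.

\paragraph{The value of money}
A designer has a prior over $T$ and a payoff $w(x,t)\in[0,1]$. Let $W^{\rm fee}$ be the supremum of her expected payoff over incentive compatible mechanisms, and let $W^{\rm free}$ be the supremum over those that are money-free. The \emph{value of money} is
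\[
\mathcal M(\psi)=\sup\,\big(W^{\rm fee}-W^{\rm free}\big),
\]
where the supremum is over all finite $T$ and $X$, all $v$ and $w$, and all priors.

\paragraph{Gaming ability}
An agent with cost $\psi/\gamma$ and values $v$ behaves in a money-free mechanism like an agent with cost $\psi$ and values $\gamma v$. The money-free model therefore covers a privately known gaming ability $\gamma$. In that reading the benchmark fee is measured in units of falsification effort. We do not claim to replicate a currency whose exchange rate against effort is private information.

\section{Replicating a fee}\label{sec:rep}

Consider an offer $(a,q,m)$ intended for a type with natural score $s$, and put $z=a-s$. An agent with natural score $s-h$ who accepts it gives up
\begin{equation}\label{eq:L}
L(h)=m+\psi(z+h).
\end{equation}
We look for a random request $s+Z$ that imposes nearly the same burden on everyone, without the fee.

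\begin{definition}[Replication]
Let $\eps\in(0,1]$. A random vector $Z\in\R^d$ \emph{$\eps$-replicates} a function $L:\R^d\to\R_+$ if
\begin{align}
&\psi(Z)\leq L(0)\ \text{ almost surely},\qquad \E\,\psi(Z)=(1-\eps)L(0),\tag{R1}\label{R1}\\
&\E\min\{L(h),\psi(Z+h)\}\geq(1-\eps)L(h)\qquad\text{for all }h\in\R^d.\tag{R2}\label{R2}
\end{align}
\end{definition}

The minimum in \eqref{R2} reflects the option to walk away. A very expensive request deters no more than one that just exhausts the agent's value.

\begin{lemma}[Replication lemma]\label{lem:rep}
Let $Z$ $\eps$-replicate $L$. Fix $t=(\theta,s)$ and $q\in\Delta(X)$, and consider the random offer
\[
\tilde o=\big(s+Z,\ (1-\eps)q+\eps x^*(t),\ 0\big).
\]
Every type $t'=(\theta',s')$ satisfies
\begin{equation}\label{eq:dev}
\E\big[u(\tilde o,t')^+\big]\leq(1-\eps)\big(v(q,t')-L(s-s')\big)^++\eps\bar v(t').
\end{equation}
If $v(q,t)\geq L(0)$, then $u(\tilde o,t)\geq0$ almost surely, and
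\begin{equation}\label{eq:truth}
\E\,u(\tilde o,t)=(1-\eps)\big(v(q,t)-L(0)\big)+\eps\bar v(t).
\end{equation}
\end{lemma}

Suppose that every offer of an incentive compatible mechanism is replaced in this way, with a common $\eps$. By obedience and \eqref{eq:truth}, a truthful type $t'$ obtains $(1-\eps)U(t')+\eps\bar v(t')$. By \eqref{eq:dev} and \eqref{IC}, no deviation gives him more. The new mechanism is therefore incentive compatible and money-free, and it implements
\begin{equation}\label{eq:new}
Q_\eps=(1-\eps)Q+\eps x^*\qquad\text{with payoffs}\qquad U_\eps=(1-\eps)U+\eps\bar v\ \geq\ U.
\end{equation}
All the laws of $Z$ constructed below depend measurably on $(z,m)$, so the replacement is well defined.

\section{The value of money}\label{sec:money}

\begin{theorem}[Scores replace fees]\label{thm:main}
Let $\psi(z)=\|z\|_r^p$ with $p\geq1$, and suppose that $r=p$ or $r=1$. There is $\eps\in(0,1]$, depending only on $p$, $r$ and $d$, with the following property. For all $T$, $X$ and $v$, if a mechanism with fees implements $Q$ with payoffs $U$, then a money-free mechanism implements $Q_\eps$ with payoffs $U_\eps$. One can take
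\[
\eps=1-(1-1/d)^p\leq p/d\quad\text{if }r=1,\qquad\qquad \eps\leq C_p\,d^{-1/p}\quad\text{if }r=p,
\]
where $C_p$ depends only on $p$. In particular, $\mathcal M(\psi)\leq\eps$.
\end{theorem}

The original mechanism may itself request random and false scores. For $r=1$ the replicating request moves one random coordinate of the reported score by a fixed amount, in a random direction. For $r=p>1$ the designer shrinks the original falsification slightly. She then loads the fee on a random coordinate that was barely being falsified, and biases its direction so that small lies have no first-order effect on the expected cost of the fee. The chance of the favorite decision keeps small liars from walking away. The shrinking creates enough slack to deter large ones.

\begin{theorem}[Which costs replace fees, and how fast]\label{thm:sharp}
Fix $p\in[1,\infty)$ and $r\in[1,\infty]$, and let $\mathcal M_d$ be the value of money for the cost $\|z\|_r^p$ on $\R^d$.
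\begin{enumerate}
\item[(i)] If $r=p$ or $r=1$, then $\mathcal M_d\to0$. Otherwise $\inf_d\mathcal M_d>0$.
\item[(ii)] If $r=p\in[1,2]$, then $c_p\,d^{-1/p}\leq\mathcal M_d\leq C_p\,d^{-1/p}$ for all $d$, where $c_p>0$.
\end{enumerate}
The lower bounds hold already with two decisions.
\end{theorem}

Money is thus worth $\Theta(1/d)$ under linear costs and $\Theta(1/\sqrt d)$ under quadratic costs. We do not know the exact rate for $r=p>2$.

\paragraph{Implications}
The money-free problem is difficult because of lotteries over scores and double deviations. For the two leading costs, Theorem~\ref{thm:main} removes both. Given $Q$, write $g(t,t')=v(Q(t),t')-v(Q(t),t)$.

\begin{corollary}[Implementable rules]\label{cor:char}
For the linear cost, consider the condition that some $U:T\to\R$ satisfies, for all $t,t'$,
\[
0\leq U(t)\leq v(Q(t),t),\qquad U(t')-U(t)\geq g(t,t')-\|s-s'\|_1.
\]
For the quadratic cost, consider the condition that some $U:T\to\R$ and $z:T\to\R^d$ satisfy, for all $t,t'$,
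\begin{gather*}
0\leq U(t)\leq v(Q(t),t)-\|z(t)\|_2^2,\\
U(t')-U(t)\geq g(t,t')-2z(t)\cdot(s-s')-\|s-s'\|_2^2.
\end{gather*}
In each case the condition is necessary for $Q$ to be implementable without money, and sufficient for $Q_\eps$ to be implementable without money. Here $\eps=1/d$ for the linear cost and $\eps\leq C_2/\sqrt d$ for the quadratic cost.
\end{corollary}

\begin{proof}
Drop the positive part in \eqref{IC} to get
\[
U(t')-U(t)\geq g(t,t')-\E_{\mu(t)}\big[\psi(a-s')-\psi(a-s)\big].
\]
Necessity follows from the triangle inequality in the linear case. In the quadratic case, put $z(t)=\E_{\mu(t)}(a-s)$, expand the square, and use Jensen's inequality for the upper bound on $U(t)$. Conversely, set $z=0$ in the linear case. Offer type $t$ the score $s+z(t)$, the lottery $Q(t)$ and the fee $v(Q(t),t)-U(t)-\psi(z(t))\geq0$. This mechanism satisfies \eqref{IC}, and Theorem~\ref{thm:main} applies.
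\end{proof}

Maximizing the designer's payoff subject to these conditions is a linear program in the first case and a convex program in the second. Its value lies between $W^{\rm free}$ and $W^{\rm free}+\eps$.

\begin{remark}[Bounded scores]\label{rem:bounded}
Suppose that natural and submitted scores lie in $[0,1]^d$, the cost is $\|z\|_1$, and all values are at most $V>0$. If $d\geq2\lceil2V\rceil$, the replication in Theorem~\ref{thm:main} holds with $\eps=2\lceil2V\rceil/d$. See Appendix~\ref{app:main}.
\end{remark}

\begin{remark}[Several agents]
Let $n$ agents have independent types and private values for their own decisions. Suppose that any agent's decision can be replaced by $\varnothing$, and that any one agent can be given any decision when the others get $\varnothing$. Take a Bayesian incentive compatible mechanism with fees. For agent $j$, a request is an offer, with the conditional distribution of his decision and his conditional expected fee. Now draw $\omega\in\{0,\dots,n\}$ independently, with probabilities proportional to $(1-\eps,\eps,\dots,\eps)$. If $\omega=0$, use the original decisions. If $\omega=j$, give $j$ his favorite decision and the others $\varnothing$. Send $j$ the replicating request when $\omega\in\{0,j\}$, without saying which, and dismiss him otherwise. Lemma~\ref{lem:rep} applies to each agent. Under the costs of Theorem~\ref{thm:main}, the original decisions are thus carried out without money with probability $(1-\eps)/(1+(n-1)\eps)\geq1-n\eps$.
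\end{remark}

\subsection{Illustrative example: a file with one hundred entries}

An agency awards a benefit on the basis of $d=100$ entries, and the falsification cost is linear. Applicants privately value the benefit at between $9$ and $10$. The set of eligible files is arbitrary, except that every ineligible file is at distance at least $1$ from every eligible one.

Suppose first that the agency insists on natural scores. An ineligible applicant with value $10$ at distance $1$ from an eligible file will copy that file unless their approval probabilities differ by at most $0.1$. With money, the agency could charge $9$ for approving an eligible file and make no errors.

Theorem~\ref{thm:main} turns this fee into the following mechanism. An applicant who declares an ineligible file submits it and is approved with probability $0.01$. An applicant who declares an eligible file must submit it with one random entry moved by $\pm8.91$, and is then approved. Eligible applicants comply, and ineligible ones gain nothing by lying. For instance, the applicant at distance $1$ expects to spend at least $8.91+0.99=9.9$. This leaves him at most the $0.1$ that he gets by telling the truth. The approval probabilities now differ by $0.99$.

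\section{Screening a persuader with many attributes}\label{sec:approval}

In an \emph{approval problem} the decision is to approve or to reject, and $q$ and $Q$ are approval probabilities. Rejection is the null decision. Approval is worth $\gamma>0$ in units of effort, so $\gamma$ is the agent's gaming ability. Each type is either qualified or unqualified. The \emph{error} of a mechanism is the prior probability of rejecting a qualified type or approving an unqualified one.

\subsection{Known gaming ability}

Say that $Q$ is implemented by \emph{prices alone} if there are fees $m(t)\geq0$ such that
\[
U(t'):=v(Q(t'),t')-m(t')\geq\big(v(Q(t),t')-m(t)\big)^+\qquad\text{for all }t,t'.
\]
Such a rule does not rely on falsification costs to deter lies. It can be replicated under every cost in our model, including those for which money retains value in Theorem~\ref{thm:sharp}.

\begin{theorem}[Universal implementation]\label{thm:universal}
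Let $\psi$ be continuous, positive away from $0$ and homogeneous of degree $p>0$. Put $\eps=p/(d+p)$.
\begin{enumerate}
\item[(i)] For all $T$, $X$ and $v$, if prices alone implement $Q$ with payoffs $U$, then a money-free mechanism implements $Q_\eps$ with payoffs $U_\eps$.
\item[(ii)] In an approval problem with $T=\R^d$ and known $\gamma$, every function $Q:\R^d\to[\eps,1]$ is implemented by a money-free mechanism in which truthful reporting is strictly optimal.
\item[(iii)] For the quadratic cost the order $1/d$ cannot be improved. There is an approval problem with known $\gamma$ in which every incentive compatible money-free mechanism has error at least $1/(16d)$.
\end{enumerate}
\end{theorem}

To approve a set $P$, the designer proceeds as follows. An agent who reports $s\notin P$ submits $s$ and is approved with probability $\eps$. An agent who reports $s\in P$ is asked for a score drawn uniformly from those he can afford, $\{a:\psi(a-s)\leq\gamma\}$, and is approved if he submits it. Most of the volume of this set lies near its boundary, so little surplus is left. A liar's cheap scores have the same volume as those of a truthful agent, but some of them are never requested. The mechanism does not depend on the prior. It leaves every type the payoff $\eps\gamma$, so qualified agents burn most of their gain.

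A \emph{score-based mechanism} is a rule $q:\R^d\to[0,1]$ together with a measurable, possibly mixed, strategy under which each $s$ submits maximizers of $\gamma q(a)-\psi(a-s)$. For smooth and strictly convex costs, such mechanisms have no comparable guarantee.

\begin{theorem}[Limits of score-based mechanisms]\label{thm:score}
Let $\psi$ also be continuously differentiable and strictly convex, as is $\|z\|_p^p$ for $p>1$. Fix $d$ and a known $\gamma$. Let $s$ be uniform on $[0,1]^d$, and let the qualified set be $P_n=\{s:\lfloor2ns_1\rfloor\text{ is even}\}$. As $n\to\infty$, the infimum of the error over score-based mechanisms tends to $1/2$. For every $n$, a money-free mechanism has error $p/(2(d+p))$.
\end{theorem}

In a score-based mechanism the slope of the agent's payoff determines how much he falsifies, and hence how often he is approved. Random requests break this link.

\subsection{Private gaming ability}

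\begin{proposition}[The range of abilities]\label{prop:ability}
Let $\psi(z)=\|z\|_p^p$ with $p\geq1$. Let $\gamma\in[\gamma_0,\gamma_1]$ be private, with $\gamma_0>0$. Suppose that $\psi(s-s')\geq D$ whenever $s$ is the natural score of a qualified type and $s'$ that of an unqualified type.
\begin{enumerate}
\item[(i)] If $D\geq\gamma_1-\gamma_0$, an incentive compatible money-free mechanism approves every qualified type with certainty, and every unqualified type with probability at most $C_p\,d^{-1/p}$.
\item[(ii)] If $p\leq2$ and $0<D<\gamma_1-\gamma_0$, then in every dimension there is such a problem in which all incentive compatible money-free mechanisms have error at least $(\gamma_1-\gamma_0-D)/(2\gamma_1)$.
\end{enumerate}
\end{proposition}

Part (i) allows any dependence between ability and natural score. By comparison, a money-free mechanism that requests only natural scores cannot guarantee a gap in approval probabilities above $D/\gamma_1$.

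\appendix

\section{Proof of Lemma~\ref{lem:rep}}

We first note that for every $y\geq0$ and every $h$,
\begin{equation}\label{eq:y}
\E\min\{y,\psi(Z+h)\}\geq(1-\eps)\min\{y,L(h)\}.
\end{equation}
For $y\geq L(h)$ this follows from \eqref{R2} by monotonicity. For $y<L(h)$ it follows from \eqref{R2} and the inequality $\min\{y,\psi\}\geq\frac{y}{L(h)}\min\{L(h),\psi\}$.

Put $h=s-s'$, $y_0=v(q,t')$ and $y=(1-\eps)y_0+\eps\bar v(t')$. Then $y\geq y_0$, and type $t'$ values the new decision lottery at no more than $y$. If $y<0$, the left side of \eqref{eq:dev} is zero. Otherwise \eqref{eq:y} gives
\begin{align*}
\E\big[u(\tilde o,t')^+\big]&\leq y-\E\min\{y,\psi(Z+h)\}\\
&\leq y-(1-\eps)\min\{y_0,L(h)\}=(1-\eps)\big(y_0-L(h)\big)^++\eps\bar v(t').
\end{align*}
For $t'=t$ the new lottery is worth exactly $y$. If $y_0\geq L(0)$, then $y\geq L(0)\geq\psi(Z)$ almost surely, and \eqref{eq:truth} follows from \eqref{R1}. \qed

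\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Section~\ref{sec:rep}, it suffices to $\eps$-replicate every function $L$ of the form \eqref{eq:L}. The bound on $\mathcal M$ then follows from \eqref{eq:new}, because $w$ takes values in $[0,1]$. If $L(0)=0$, then $L=\psi$ and $Z=0$ works. Assume from now on that $L(0)>0$.

\subsection*{The case $r=1$}

Let $b=L(0)^{1/p}\geq\|z\|_1$ and $\bar L(h)=(b+\|h\|_1)^p$. By the triangle inequality and the convexity of $k\mapsto k^p$,
\[
L(h)\leq b^p+(\|z\|_1+\|h\|_1)^p-\|z\|_1^p\leq\bar L(h).
\]
Let $\lambda=1-1/d$ and $1-\eps=\lambda^p$. Take $Z=\pm\lambda b\,e_i$, where the coordinate $i$ and the sign are uniform and independent. Then \eqref{R1} holds. Given $i$, the mean of $|\pm\lambda b+h_i|$ is at least $\lambda b$. Each coordinate is left untouched with probability $\lambda$. Hence
\begin{equation}\label{eq:l1}
\|Z+h\|_1\leq b+\|h\|_1,\qquad \E\|Z+h\|_1\geq\lambda(b+\|h\|_1).
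\end{equation}
Both $L(h)$ and $\psi(Z+h)$ are at most $\bar L(h)$, so their minimum is at least $L(h)\psi(Z+h)/\bar L(h)$. By Jensen's inequality, $\E\,\psi(Z+h)\geq\lambda^p\bar L(h)$. This proves \eqref{R2}.

For Remark~\ref{rem:bounded}, let $k=\lceil2V\rceil$ and $\lambda=1-2k/d$. Obedience gives $b\leq V$. Choose a uniformly random set of $k$ coordinates. Move each of them by $\lambda b/k\leq1/2$, toward the endpoint of $[0,1]$ farther from the reported value. The request is feasible and $\|Z\|_1=\lambda b$. Also,
\[
\E\|Z+h\|_1\geq(1-k/d)\|h\|_1+\lambda b-(k/d)\|h\|_1.
\]
So \eqref{eq:l1} holds, and the argument concludes as before.

\subsection*{The case $r=p>1$}

By homogeneity we may assume $L(0)=m+\|z\|_p^p=1$. All constants below are positive and depend only on $p$.

\paragraph{Step 1: scalar estimates}
For real $x$ and $k$, put
\[
\phi(x)=p|x|^{p-1}\operatorname{sgn}x,\qquad B(x,k)=|x+k|^p-|x|^p-\phi(x)k.
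\]
The function $B$ is nonnegative, homogeneous of degree $p$ and strictly convex in $k$, with $B(x,0)=0$. There is a constant $\beta$ such that
\begin{align}
B(x,k)&\leq(1+p)(|x|+|k|)^p,\label{B1}\\
B(x,k)&\geq\beta|k|^p\qquad\text{whenever }|x|\leq4p|k|,\label{B2}\\
B(x,k/2)&\leq(1/2-\beta)B(x,k).\label{B3}
\end{align}
The first bound is immediate. For the other two, homogeneity and symmetry let us take $k=1$. The function $B(x,1)$ is continuous and positive, which gives \eqref{B2}. The ratio $B(x,1/2)/B(x,1)$ is continuous, is below $1/2$ by strict convexity, and tends to $1/4$ as $|x|\to\infty$ by Taylor's formula. This gives \eqref{B3}.

Let $\delta\in(0,1/2]$ and $\lambda=1-\delta$. Since $\lambda k=(1-2\delta)k+2\delta(k/2)$, convexity and \eqref{B3} give $B(x,\lambda k)\leq(\lambda-2\beta\delta)B(x,k)$. Therefore
\begin{equation}\label{B4}
B(x,k)-\lambda^{-1}B(x,\lambda k)\geq2\beta\delta\,B(x,k).
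\end{equation}

\paragraph{Step 2: the request}
Set $\delta=Kd^{-1/p}$, where the constant $K\geq1$ is fixed in Step 4. If $\delta>1/2$, take $\eps=1$ and $Z=0$. This meets the stated bound once $C_p\geq2K$. Otherwise put
\[
\lambda=1-\delta,\qquad \eps=1-\lambda^{p-1}.
\]
The ratio $\eps/\delta$ lies between two constants that do not depend on $K$. In particular $\eps\leq C_p\,d^{-1/p}$.

Let $I=\{i:|z_i|^p\leq2/d\}$. Since $\|z\|_p\leq1$, we have $|I|\geq d/2$. Let $m'=1-\eps-\lambda^p\|z\|_p^p$, which is nonnegative because $\lambda^p\leq\lambda^{p-1}$. Draw $i$ uniformly from $I$, and set
\[
Z_j=\lambda z_j\quad(j\neq i),\qquad Z_i=\pm\big(|\lambda z_i|^p+m'\big)^{1/p}.
\]
Choose the probability of each sign so that $\E[\phi(Z_i)\mid i]=\phi(\lambda z_i)$. This is possible because $|Z_i|\geq|\lambda z_i|$. We have $\psi(Z)=1-\eps$ surely, so \eqref{R1} holds.

\paragraph{Step 3: reduction to one inequality}
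Fix $h$. Write $L=L(h)$ and $B_j=B(\lambda z_j,h_j)$, and define
\[
S=\sum_j\big[B_j-\lambda^{p-1}B(z_j,h_j)\big],\qquad
\zeta=\big(\phi(Z_i)-\phi(\lambda z_i)\big)h_i-B_i.
\]
The number $S$ is the slack created by shrinking, and $\zeta$ accounts for the random coordinate. Since $\lambda^{p-1}B(z_j,h_j)=\lambda^{-1}B(\lambda z_j,\lambda h_j)$, inequality \eqref{B4} gives
\begin{equation}\label{eq:S}
S\geq2\beta\delta\sum_jB_j\geq0.
\end{equation}
By construction, and since $|Z_i|\leq1$ and $|z_i|\leq1$,
\begin{equation}\label{eq:zeta}
\E[\zeta\mid i]=-B_i,\qquad |\zeta|\leq2p|h_i|+B_i.
\end{equation}
Expanding each coordinate, and dropping the term $B(Z_i,h_i)\geq0$ in the first line, we get
\begin{align*}
\psi(Z+h)&\geq1-\eps+\sum_j\big[\phi(\lambda z_j)h_j+B_j\big]+\zeta,\\
(1-\eps)L&=1-\eps+\sum_j\big[\phi(\lambda z_j)h_j+\lambda^{p-1}B(z_j,h_j)\big].
\end{align*}
Hence
\[
\min\{L,\psi(Z+h)\}-(1-\eps)L\ \geq\ Y:=\min\{\eps L,\ S+\zeta\}.
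\]
It remains to show that $\E Y\geq0$.

\paragraph{Step 4: bounds on $\zeta$}
Put $N=\max\{\eps L,S\}$ and $\nu=\min\{\eps L,S\}$. If $\|h\|_p\leq1/(2p)$, convexity and H\"older's inequality give $L\geq1-p\|h\|_p\geq1/2$. Suppose instead that $\|h\|_p>1/(2p)$. The coordinates with $|\lambda z_j|>4p|h_j|$ contribute at most $(4p)^{-p}$ to $\|h\|_p^p$, so \eqref{B2} gives $\sum_jB_j\geq\beta\big((2p)^{-p}-(4p)^{-p}\big)$. In both cases, using \eqref{eq:S} in the second,
\[
N\geq\alpha\delta
\]
for a constant $\alpha$ that does not depend on $K$.

Let $A=2p+(1+p)2^p$, $\kappa=\min\{1,\alpha/(4A)\}$ and $\tau=\kappa\delta$. Take $K\geq4/\kappa$, so that $|z_i|\leq\tau/2$ for all $i\in I$. Call $i\in I$ \emph{small} if $|h_i|\leq\tau$, and \emph{large} otherwise. By \eqref{B1} and \eqref{eq:zeta},
\begin{equation}\label{eq:smalllarge}
|\zeta|\leq A\tau\leq N/4\quad\text{if $i$ is small},\qquad
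|\zeta|\leq A\tau^{1-p}|h_i|^p\quad\text{if $i$ is large}.
\end{equation}
Let $G=\sum_{i\text{ large}}|h_i|^p$. For large $i$ we have $|z_i+h_i|\geq|h_i|/2$, so $G\leq2^pL$. By \eqref{B2} and \eqref{eq:S}, also $G\leq S/(2\beta^2\delta)$. Thus $G\leq A'\nu/\delta$ for a constant $A'$ that does not depend on $K$. Each $i\in I$ is drawn with probability at most $2/d$, and $d\delta^p=K^p$ and $d\delta\geq K$. Therefore
\[
\E\big[|\zeta|\mathbf 1_{\{i\text{ large}\}}\big]\leq\frac{2AA'\kappa^{1-p}}{K^p}\,\nu,
\qquad
\E B_i\leq\frac2d\cdot\frac{S}{2\beta\delta}\leq\frac{S}{\beta K}.
\]
Fix $K$ so large that these bounds are at most $\nu/8$ and $S/8$ respectively.

\paragraph{Step 5: conclusion}
If $i$ is large, then $Y\geq\nu-|\zeta|$. For small $i$ we distinguish two cases.

Suppose $S\geq N/2$. For small $i$, \eqref{eq:smalllarge} gives $S+\zeta\geq N/4$, so $Y\geq\nu/4$. Hence $\E Y\geq\nu/4-\nu/8\geq0$.

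Suppose $S<N/2$. Then $N=\eps L$ and $\nu=S$. For small $i$ we have $S+\zeta<\eps L$, so $Y=S+\zeta$ and $\E[Y\mid i]=S-B_i$. Hence $\E Y\geq S-S/8-S/8\geq0$.

This proves \eqref{R2}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

The upper bounds come from Theorem~\ref{thm:main}. All our lower bounds for money-free mechanisms use the following lemma.

\begin{lemma}[One qualified type]\label{lem:lower}
Let $\gamma_0>0$, let $H\in\R^d$ be a random vector with finite support, and let $L$ be positive on that support. Consider the following approval problem. With probability $1/2$ the agent is qualified, with $s=0$ and $\gamma=\gamma_0$. Otherwise he is unqualified, with $s=-H$ and $\gamma=L(H)$. Every incentive compatible money-free mechanism has error at least
\[
\frac12\min_{a:\,\psi(a)\leq\gamma_0}\E\Big(1-\frac{\psi(a+H)}{L(H)}\Big)^+.
\]
\end{lemma}

\begin{proof}
Let $(a,q)$ be the random offer made to the qualified type. Obedience gives $\psi(a)\leq\gamma_0$ almost surely. The approval probability $Q_h$ of the unqualified type at $-h$ is at least his payoff divided by $L(h)$. By \eqref{IC},
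\[
Q_h\geq\E\Big(q-\frac{\psi(a+h)}{L(h)}\Big)^+\geq\E\Big(1-\frac{\psi(a+h)}{L(h)}\Big)^+-\E(1-q).
\]
The error is $\frac12\E(1-q)+\frac12\E Q_H$, and the bound follows.
\end{proof}

Suppose that $L$ has the form \eqref{eq:L} and $\gamma_0=L(0)$. Then fees achieve zero error in this problem. Offer the qualified type approval at score $z$ and fee $m$, and reject the other types at their natural scores. Every type would get exactly $0$ from the first offer, so \eqref{IC} holds. Taking $w$ to be the indicator of a correct decision, the bound in Lemma~\ref{lem:lower} is then a lower bound on $\mathcal M(\psi)$.

We also use the following inequality. For independent uniform signs $\sigma_i$, a real number $y$ and a vector $b$,
\begin{equation}\label{eq:khin}
\E\Big(y+\sum_i\sigma_ib_i\Big)^+\geq\frac12\Big(y+\frac{\|b\|_2}{\sqrt3}\Big).
\end{equation}
Indeed, with $\xi=\sum_i\sigma_ib_i$ the left side is $(y+\E|y+\xi|)/2$, and $\E|y+\xi|\geq\E|\xi|$ by symmetry. Khintchine's bound $\E|\xi|\geq\|b\|_2/\sqrt3$ follows from H\"older's inequality and $\E\xi^4\leq3\|b\|_2^4$.

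\paragraph{Part (i)}
Let $r>1$ and $r\neq p$. Put $z_1=2^{-1/p}$, $z=z_1e_1$ and $m=1/2$, so that $L(0)=1$. For $h=ke_1$ and $\rho=\|(a_2,\dots,a_d)\|_r$,
\[
L(h)=\tfrac12+|z_1+k|^p,\qquad \psi(a+h)=\|(a_1+k,\rho)\|_r^p.
\]
If $\psi(a)\leq1$, the pair $(a_1,\rho)$ lies in the compact planar set $\Gamma=\{\rho\geq0,\ \|(a_1,\rho)\|_r\leq1\}$, which does not depend on $d$.

We claim that for every point of $\Gamma$ there is $k$ with $\|(a_1+k,\rho)\|_r^p<L(ke_1)$. Suppose not. Then $\|(a_1+k,\rho)\|_r\geq|z_1+k|$ for all $k$. Since $r>1$, the left side is $|a_1+k|+o(1)$ as $k\to\pm\infty$. This forces $a_1=z_1$. The function $k\mapsto\|(z_1+k,\rho)\|_r^p-L(ke_1)$ is nonnegative, and it is at most $0$ at $k=0$. So $\|(z_1,\rho)\|_r=1$, and the derivative at $0$ vanishes. That derivative is $pz_1^{r-1}-pz_1^{p-1}$, where the first term is $0$ if $r=\infty$. Since $0<z_1<1$, this gives $r=p$, a contradiction.

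By compactness, finitely many values of $k$ suffice for all of $\Gamma$. Let $H$ be uniform on the corresponding vectors $ke_1$. The expectation in Lemma~\ref{lem:lower} is a continuous positive function on $\Gamma$. Its minimum over $\Gamma$ is positive and independent of $d$.

\paragraph{Part (ii)}
Take $z=0$, $m=1$, $\tau=d^{-1/p}$ and $H=\tau(\sigma_1,\dots,\sigma_d)$. Then $L(0)=1$ and $L(H)=2$. Fix $a$ with $\|a\|_p\leq1$, and write $|a_i+\tau\sigma_i|^p=f_i+\sigma_ib_i$, where
\[
f_i=\tfrac12\big(|a_i+\tau|^p+|a_i-\tau|^p\big),\qquad b_i=\tfrac12\big(|a_i+\tau|^p-|a_i-\tau|^p\big).
\]
Since $k\mapsto k^{p/2}$ is concave and subadditive,
\begin{equation}\label{eq:f}
f_i\leq(a_i^2+\tau^2)^{p/2}\leq|a_i|^p+\tau^p.
\end{equation}
We have $2-\psi(a+H)=y-\sum_i\sigma_ib_i$, with
\[
y=1-\|a\|_p^p+\sum_i\big(|a_i|^p+\tau^p-f_i\big).
\]
Let $J=\{i:|a_i|\geq\tau\}$ if $p<2$, and let $J$ contain all coordinates if $p=2$. Put $\eta=\sum_{i\in J}|a_i|^p\in[0,1]$.

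For $i\in J$ we have $|b_i|\geq\tau|a_i|^{p-1}/2$. Indeed $|b_i|=2\tau|a_i|$ if $p=2$, and $2|b_i|\geq(|a_i|+\tau)^p-|a_i|^p$ if $|a_i|\geq\tau$. Since $2p-2\leq p$ and $|a_i|\leq1$, it follows that $\|b\|_2\geq\tau\sqrt\eta/2\geq\tau\eta/2$.

For $i\notin J$, concavity gives $(a_i^2+\tau^2)^{p/2}\leq\tau^p+\frac p2\tau^{p-2}a_i^2\leq\tau^p+\frac p2|a_i|^p$. Hence $y\geq c(1-\eta)$, where $c=1-p/2$ if $p<2$ and $c=1$ if $p=2$.

By \eqref{eq:khin}, and since $\tau\leq1$,
\[
\E\big(2-\psi(a+H)\big)^+\geq\frac12\Big(c(1-\eta)+\frac{\tau\eta}{2\sqrt3}\Big)\geq\frac\tau2\min\Big\{c,\frac1{2\sqrt3}\Big\}.
\]
Lemma~\ref{lem:lower} now gives $\mathcal M_d\geq c_p\,d^{-1/p}$. \qed

\section{Proof of Theorem~\ref{thm:universal}}

\paragraph{Part (i)}
We replicate the constant function $L\equiv m$. If $m=0$, take $Z=0$. Otherwise let $Z$ be uniform on $\Omega=\{\psi\leq m\}$, a compact set of positive volume. For $k\in[0,1]$, the set $\{\psi\leq km\}$ and all its translates have volume $k^{d/p}\operatorname{vol}\Omega$. Therefore
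\begin{equation}\label{eq:vol}
\Pr\big(\psi(Z+h)\leq km\big)\leq k^{d/p},
\end{equation}
with equality when $h=0$. Integrating over $k$,
\begin{equation}\label{eq:volint}
\E\min\{m,\psi(Z+h)\}\geq m\int_0^1(1-k^{d/p})\,dk=(1-\eps)m,
\end{equation}
again with equality when $h=0$. This is \eqref{R1} and \eqref{R2}. Apply Lemma~\ref{lem:rep} to each report $t$, with $q=Q(t)$ and $L\equiv m(t)$. A truthful type $t'$ obtains $U_\eps(t')$, and no deviation gives him more.

\paragraph{Part (ii)}
Let $Q^0=(Q-\eps)/(1-\eps)$. The prices $m(s)=\gamma Q^0(s)$ implement $Q^0$ with payoff $0$. By part (i), a money-free mechanism implements $Q$ with payoff $\eps\gamma$.

Consider a type $s-h$, with $h\neq0$, who reports $s$. If $m(s)=0$, he obtains $(\eps\gamma-\psi(h))^+<\eps\gamma$. If $m=m(s)>0$, then $\operatorname{vol}(\Omega\cap(\Omega-h))<\operatorname{vol}\Omega$ because $\Omega$ is bounded. So \eqref{eq:vol} is strict for $k$ near $1$, and \eqref{eq:volint} is strict. Since $\gamma Q(s)\geq m$, his payoff is
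\[
\gamma Q(s)-\E\min\{\gamma Q(s),\psi(Z+h)\}<\gamma Q(s)-(1-\eps)m=\eps\gamma.
\]

\paragraph{Part (iii)}
Apply Lemma~\ref{lem:lower} with $\gamma_0=1$, $L\equiv1$, $\tau=1/(2d)$ and $H=\tau(\sigma_1,\dots,\sigma_d)$. Then $\|H\|_2^2=\tau/2$. For $\|a\|_2\leq1$, inequality \eqref{eq:khin} gives
\[
\E\big(1-\|a+H\|_2^2\big)^+\geq\tfrac12\big(1-\|a\|_2^2-\tau/2+\tau\|a\|_2\big)\geq\tau/4,
\]
because $1-\|a\|_2^2\geq\tau(1-\|a\|_2)$. The error is at least $\tau/8=1/(16d)$. \qed

\section{Proof of Theorem~\ref{thm:score}}

The last claim follows from Theorem~\ref{thm:universal}(ii), with $Q=1$ on $P_n$ and $Q=p/(d+p)$ elsewhere. Rejecting everyone gives error $1/2$. Suppose, for a contradiction, that along a subsequence of $n$ there are score-based mechanisms with error at most $1/2-\eta$, where $\eta>0$. Let $U_n$ and $Q_n$ be their payoffs and approval probabilities on the cube.

We have $0\leq U_n\leq\gamma$. Every best response $a$ of a type $s$ satisfies $\psi(a-s)\leq\gamma$, so all best responses lie in a fixed compact set. Moreover,
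\begin{equation}\label{eq:env}
U_n(s')\geq U_n(s)+\psi(a-s)-\psi(a-s')\qquad\text{for all }s'\in[0,1]^d.
\end{equation}
Hence the $U_n$ are uniformly Lipschitz. Along a further subsequence they converge uniformly to a Lipschitz function $U$, which is differentiable almost everywhere by Rademacher's theorem.

Fix an interior point $s$ at which $U$ is differentiable. Let $a$ be a limit point of a sequence of best responses of $s$, one from each mechanism. Then \eqref{eq:env} holds for $U$ and $a$, with equality at $s'=s$. So $\nabla\psi(a-s)=\nabla U(s)$. By strict convexity this determines a unique point $a(s)$. The sets of best responses of $s$ therefore converge to $\{a(s)\}$. Now $\gamma Q_n(s)$ equals $U_n(s)$ plus the expected falsification cost, so
\[
\gamma Q_n(s)\to U(s)+\psi(a(s)-s).
\]
By bounded convergence, $Q_n$ converges in $L^1$ to some $Q$.

Let $\chi_n$ equal $1$ on $P_n$ and $-1$ elsewhere. The error of the $n$th mechanism is $\frac12-\int\chi_nQ_n$. The functions $\chi_n$ oscillate with mean zero and period $1/n$ in $s_1$, so $\int\chi_nQ\to0$. Also $|\int\chi_n(Q_n-Q)|\leq\|Q_n-Q\|_{L^1}\to0$. The error tends to $1/2$, a contradiction. \qed

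\section{Proof of Proposition~\ref{prop:ability}}

For (i), offer each qualified type approval at his natural score for the fee $\gamma_0$. Reject each unqualified type at his natural score, with no fee. A qualified type obtains $\gamma-\gamma_0\geq0$, and no other offer gives him more. An unqualified type who accepts an approval offer obtains at most $\gamma_1-\gamma_0-D\leq0$. The mechanism is incentive compatible, and Theorem~\ref{thm:main} gives the claim.

For (ii), apply Lemma~\ref{lem:lower} with $L\equiv\gamma_1$ and with $H=\pm D^{1/p}e_1$, each sign being equally likely. Inequality \eqref{eq:f}, with $\tau=D^{1/p}$, gives $\E\,\psi(a+H)\leq\psi(a)+D\leq\gamma_0+D$. The error is therefore at least $\frac12\big(1-(\gamma_0+D)/\gamma_1\big)$. \qed

\end{document}
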